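# Optimal Worst-Case Convergence Orders for Parabolic Optimal Control Problems with Pointwise Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider box-constrained control of the heat equation on a convex polygon or polyhedron, with the state observed at finitely many points or times. The control acts on the whole domain, zero lies strictly between the bounds, and the targets range over a ball in $L^2$. First, we determine the exact order, logarithms included, of the smallest worst-case error of any deterministic method that uses $M$ adaptively chosen linear measurements of the targets. For purely spatial observations in three dimensions, it is $M^{-3/4}(\ln M)^{3/2}$ for the control and $M^{-1}(\ln M)^2$ for the state. Second, in the same case, we show that the DG($r$) semidiscretization in time on uniform grids has the exact orders $\frac{3r+3}{4r+6}$ for the control and $\frac{2r+2}{2r+3}$ for the state. Thus no fixed degree is optimal on such grids. Finally, our upper bounds are uniform in $r$, and they show that the degree $r\approx\ln M$ attains both optimal orders.

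## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded convex polygon or polyhedron. Put $I=(0,T)$ and $U=L^2(I\times\Omega)$. For $u\in U$, the state $y=Su$ solves

$$\partial_ty-\Delta y=u\ \text{ in }I\times\Omega,\qquad y=0\ \text{ on }I\times\partial\Omega,\qquad y(0)=0. \tag{1.1}$$

The admissible set is $U_{ad}=\{u\in U:u_a\le u\le u_b\}$, where $-\infty<u_a<0<u_b<\infty$. Fix distinct points $x^1,\dots,x^{N_1}\in\Omega$ and distinct times $t^1,\dots,t^{N_2}\in I$, with $N_1,N_2\ge1$, and set $t^{N_2+1}=T$. Given $\alpha>0$ and $\beta\in[1,2]$, we minimize over $U_{ad}$ the functional

$$\frac{2-\beta}2\sum_{i=1}^{N_1}\|y(\cdot,x^i)-d_S^i\|_{L^2(I)}^2+\frac{\beta-1}2\sum_{i=1}^{N_2+1}\|y(t^i)-d_T^i\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_U^2. \tag{1.2}$$

The target $d=(d_S,d_T)$ belongs to $H=L^2(I)^{N_1}\times L^2(\Omega)^{N_2+1}$. In the inner product of $H$, the two groups of factors carry the weights $\kappa_1=(2-\beta)/\alpha$ and $\kappa_2=(\beta-1)/\alpha$. A group of weight zero is omitted. We write $\bar u(d)$ and $\bar y(d)$ for the optimal control and state.

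Liang, Gong and Xie [8] discretized this problem by the DG(0)-CG(1) method with variational discretization [5]. They proved

$$\|\bar u-\bar u_{kh}\|_U+\|\bar y-\bar y_{kh}\|_U=\mathcal O(k^{1/2}+h)\quad\text{up to logarithms}. \tag{1.3}$$

Several of their experiments converge faster. This raises the question of how far (1.3) can be improved, by a sharper analysis or by another method.

For elliptic pointwise tracking we refer to [1, 2] and to the recent paper [9]. Behringer, Meidner and Vexler [1] obtain almost second order in two dimensions, because a bound is active near each tracking point with nonzero residual. A parabolic residual is a function of time, and it may change sign arbitrarily often. The analysis behind (1.3) is closely related to the estimates for Dirac sources in [3, 6, 7]. We know of no published lower bounds for (1.2).

A Galerkin method reads the target through finitely many integrals. We therefore use the model of information-based complexity [13, 14]. A *method with $M$ measurements* evaluates $M$ bounded linear functionals at $d$, each chosen in the light of the previous values. It returns an arbitrary function of these values. Fix $R>0$ and let

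$$e_M^u=\inf_{\text{methods}}\ \sup_{\|d\|_H\le R}\|\bar u(d)-\text{output}\|_U .$$

Define $e_M^y$ in the same way with $\bar y$. Lower bounds for these numbers are independent of the mesh grading, the polynomial degrees, the control discretization and any postprocessing of the discrete solution.

Our main result, Theorem 6.1, gives the following orders as $M\to\infty$, with matching upper and lower bounds.

| case | $e_M^u$ | $e_M^y$ |
|---|---|---|
| $n=2$, $1\le\beta<2$ | $M^{-1/2}$ | $M^{-1}\ln M$ |
| $n=2$, $\beta=2$ | $M^{-1/2}$ | $M^{-1}$ |
| $n=3$, $\beta=1$ | $M^{-3/4}(\ln M)^{3/2}$ | $M^{-1}(\ln M)^2$ |
| $n=3$, $1<\beta\le2$ | $M^{-1/3}$ | $M^{-2/3}$ |

With $k\asymp h^2$, the scheme of [8] uses $M\asymp h^{-2}$ measurements if $\beta=1$, and $M\asymp h^{-n}$ if $\beta>1$. Its control estimate is therefore optimal among all methods in this model, up to logarithms, except when $n=3$ and $\beta=1$.

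In that exceptional case we prove, for the DG($r$) semidiscretization in time,

$$\|\bar u-\bar u_k\|_U\le C\big((r+1)k\big)^{\frac{3r+3}{4r+6}},\qquad \|\bar y-\bar y_k\|_U\le C\big((r+1)k\big)^{\frac{2r+2}{2r+3}}, \tag{1.4}$$

with $C$ independent of the degree and the grid (Theorem 5.1). For every fixed $r$, both exponents are sharp on uniform grids (Theorem 6.2). The control orders $\frac12,\frac35,\frac9{14},\dots$ approach the barrier $\frac34$ without reaching it. The choice $r\approx\ln M$ attains the third row of the table.

The lower bounds for the state come from a nonlinear effect. An oscillation that the method cannot see drives the control back and forth between its bounds near an observation point. This changes the local mean of the control, and the optimality system spreads the change over the whole domain. The averaging effect of fast oscillations on a saturation is known in control engineering as dithering [15]. The use of indistinguishable data is standard [13], and the Radau projection and contour integrals are standard tools for DG methods [11, 12].

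All results concern worst-case errors of deterministic methods. We count measurements and temporal unknowns, and make no claim about optimal spatial work.

Section 2 collects heat kernel estimates, and Section 3 studies perturbations of the target. Section 4 analyzes DG($r$) uniformly in $r$. Sections 5 and 6 contain the upper and lower bounds.

## 2. Preliminaries

We assume $x^1=0$ and put $b=u_b-u_a$. After replacing $(u,d)$ by $(-u,-d)$ if necessary, we also assume $u_a+u_b\le0$. The symbol $\|\cdot\|$ denotes the norm of $L^2(I)$ and the operator norm on that space, and $\|\cdot\|_q$ denotes the norm of $L^q(\Omega)$. Constants $c,C>0$ may depend on $R$ and on the fixed parameters of the problem. They do not depend on $d$, $M$ or the grid, and they depend on the degree only in Theorem 6.2.

Let $\Gamma(s,x)=(4\pi s)^{-n/2}e^{-|x|^2/4s}$, and let $\Gamma^i(s,x)$ be the Dirichlet heat kernel of $\Omega$ with pole $x^i$. Put $G(x)=1+|\ln|x||$ if $n=2$, and $G(x)=1+|x|^{-1}$ if $n=3$. The maximum principle and the exponential decay of the semigroup give

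$$\begin{gathered}\Gamma^i\ge0,\qquad 0\le\Gamma(s,x-x^i)-\Gamma^i(s,x)\le C,\\ \Gamma^i(s,x)\le Ce^{-cs}\ \ (s\ge T/4),\qquad\int_0^\infty\Gamma^i(s,x)\,ds\le CG(x-x^i).\end{gathered} \tag{2.1}$$

Define operators on $L^2(I)$ by $\mathcal K_x^if(t)=\int_0^t\Gamma^i(s,x)f(t-s)\,ds$, and write $\mathcal K_x=\mathcal K_x^1$. Then

$$(Su)(\cdot,x^i)=\int_\Omega\mathcal K_x^i\,u(\cdot,x)\,dx,\qquad\|\mathcal K_x^i\|\le CG(x-x^i). \tag{2.2}$$

Let $A:U\to H$ map $u$ to the observations of $Su$ that occur in (1.2). It is bounded, and

$$A^*g(t,x)=\kappa_1\sum_i(\mathcal K_x^{i*}g_S^i)(t)+\kappa_2\sum_i1_{\{t<t^i\}}\big(e^{(t^i-t)\Delta}g_T^i\big)(x). \tag{2.3}$$

Every function in $C_c^\infty((0,T]\times\Omega)$ is a state. Its observations can be prescribed to be arbitrary test functions supported away from the points $(t^l,x^i)$. Hence $A$ has dense range, and $A^*$ is injective.

Let $\Phi_\zeta$ be the fundamental solution of $\zeta-\Delta$. Thus $\Phi_\zeta(x)=e^{-\sqrt\zeta|x|}/(4\pi|x|)$ if $n=3$, and $\Phi_\zeta(x)=K_0(\sqrt\zeta|x|)/(2\pi)$ if $n=2$, where $K_0$ is the modified Bessel function.

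**Lemma 2.1.** *For $x\ne0$, the function $F_x(\zeta)=\int_0^\infty e^{-\zeta s}\Gamma^1(s,x)\,ds$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$. Fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ near $0$. For $|\arg\zeta|\le3\pi/4$,*

$$|F_x(\zeta)-\chi(x)\Phi_\zeta(x)|\le C|\zeta|^{-1/4}e^{-c|\zeta|^{1/2}}, \tag{2.4}$$

$$|F_x(\zeta)|\le C|x|^{2-n}v^{-1/2}e^{-cv},\qquad v=|\zeta|^{1/2}|x|. \tag{2.5}$$

*Proof.* The extension is

$$F_\cdot(\zeta)=\chi\Phi_\zeta+(\zeta-\Delta)^{-1}\big(2\nabla\chi\cdot\nabla\Phi_\zeta+\Phi_\zeta\Delta\chi\big).$$

In the sector, $H^2$ regularity [4] and the spectral theorem give $\|(\zeta-\Delta)^{-1}f\|_\infty\le C\|f\|_2$. Also $\operatorname{Re}\sqrt\zeta\ge c|\zeta|^{1/2}$. For $|\arg z|\le3\pi/8$ we have

$$|K_0(z)|\le C|z|^{-1/2}e^{-\operatorname{Re}z},\qquad|K_0'(z)|\le C(1+|z|^{-1})e^{-\operatorname{Re}z}.$$

Since $\nabla\chi$ vanishes near $0$, (2.4) follows. The function $\Phi_\zeta$ satisfies (2.5). So does the right-hand side of (2.4), because $\Omega$ is bounded. $\square$

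We shall use the notation

$$m_\rho(x)=\min\{1,(\rho/|x|)^3\},\qquad\sigma(\rho)=\rho^2|\ln\rho|^{3-n},\qquad\rho_M=M^{-1/2}(\ln M)^{n-2}.$$

Note that $\sigma(\rho_M)\asymp M^{-1}(\ln M)^{n-1}$. For $0<\rho\le\frac12$ and all $i,l$, integration in polar coordinates gives

$$\int_\Omega G(x-x^l)\,m_\rho(x-x^i)\,dx\le C\sigma(\rho). \tag{2.6}$$

**Lemma 2.2.** *Let $z\in U$ satisfy $|z|\le b$.*

(a) *If $\|z(\cdot,x)\|\le Cm_\rho(x-x^i)$ with $\rho\le\frac12$, then*

$$\|z\|_U\le C\rho^{n/2},\qquad\|Sz\|_U\le C\rho^n|\ln\rho|^{n-2},\qquad\|Az\|_H\le C\sigma(\rho).$$

*In particular, $\|Sz\|_U=o(\sigma(\rho))$ as $\rho\to0$.*

(b) *If $z(t)=0$ for $t>t^i$, and $\|z(t^i-s)\|_2\le Ce^{-cs/\theta}$ for $0<s<t^i$, then*

$$\|z\|_U\le C\theta^{1/2},\qquad\|Sz\|_U+\|Az\|_H\le C\theta.$$

*Proof.* (a) The first bound follows by integration. Minkowski's inequality gives $\|z\|_{L^2(I,L^1(\Omega))}\le C\rho^n|\ln\rho|^{n-2}$. Since $\|e^{s\Delta}f\|_2\le Cs^{-n/4}\|f\|_1$, Young's inequality yields the second bound.

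The spatial observations are bounded by (2.2) and (2.6). For the time observations, split Duhamel's integral at $s=\rho^2$:

$$\|Sz(t)\|_2\le\rho\|z\|_U+C\|s^{-n/4}\|_{L^2(\rho^2,T)}\|z\|_{L^2(I,L^1(\Omega))}\le C\rho^{1+n/2}|\ln\rho|\le C\sigma(\rho).$$

(b) The first bound is immediate. Since $\|z(t)\|_4\le(b\|z(t)\|_2)^{1/2}$, the norms of $z$ in $L^1(I,L^2(\Omega))$ and $L^1(I,L^4(\Omega))$ are at most $C\theta$. The first of these bounds $\sup_t\|Sz(t)\|_2$. The second bounds $\|Sz\|_{L^2(I,L^\infty(\Omega))}$, because $\|e^{s\Delta}f\|_\infty\le Cs^{-n/8}\|f\|_4$ and $s^{-n/8}\in L^2(I)$. $\square$

## 3. Optimal control problems

After division by $\alpha$, the functional (1.2) is $\frac12\|Au-d\|_H^2+\frac12\|u\|_U^2$. Let $\Pi$ be the pointwise projection onto $[u_a,u_b]$, and put $u[g]=\Pi(A^*g)$.

**Lemma 3.1.** *The optimal control is $\bar u(d)=u[g]$, where the residual $g$ is the unique solution of $g+Au[g]=d$. Moreover $\|g\|_H\le\|d\|_H$, and for all $g,g'\in H$,*

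$$\|g-g'\|_H+\|u[g]-u[g']\|_U\le2\,\|(g+Au[g])-(g'+Au[g'])\|_H. \tag{3.1}$$

*The same holds with any bounded linear operator $U\to H$ in place of $A$.*

*Proof.* The functional is strongly convex. Its necessary and sufficient optimality condition is $u=\Pi(A^*(d-Au))$. Since $(\Pi p-\Pi p')(p-p')\ge|\Pi p-\Pi p'|^2$, we have

$$\|g-g'\|_H^2+\|u[g]-u[g']\|_U^2\le\big(g+Au[g]-g'-Au[g'],\,g-g'\big)_H .$$

This gives uniqueness and (3.1). Taking $g'=0$ gives $\|g\|_H\le\|d\|_H$. $\square$

For $g_0,w\in H$, put

$$d_0=g_0+Au[g_0],\qquad z_\pm=u[g_0\pm w]-u[g_0].$$

Write the residual of $d_0\pm w$ as $g_0\pm w+\eta_\pm$, and let $v_\pm=u[g_0\pm w+\eta_\pm]-u[g_0\pm w]$. By Lemma 3.1,

$$\begin{gathered}\bar u(d_0\pm w)-\bar u(d_0)=z_\pm+v_\pm,\qquad\eta_\pm+Av_\pm=-Az_\pm,\\ \|\eta_\pm\|_H+\|v_\pm\|_U\le2\|Az_\pm\|_H.\end{gathered} \tag{3.2}$$

**Lemma 3.2.** *If $A^*g_0\ge0$, then $z_++z_-\le0$. Moreover, $z_++z_-=-b$ wherever $u_b\le A^*g_0\le4u_b$ and $|A^*w|\ge4b$.*

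*Proof.* For real $p,q$,

$$2\Pi p-\Pi(p+q)-\Pi(p-q)=(|q|-|p-u_b|)_+-(|q|-|p-u_a|)_+ .$$

If $p\ge0\ge(u_a+u_b)/2$, then $|p-u_b|\le|p-u_a|$, so this is nonnegative. If $u_b\le p\le4u_b$ and $|q|\ge4b$, it equals $b$. $\square$

For the rest of this section let $\beta<2$. We identify $w\in L^2(I)$ with $(w,0,\dots,0)\in H$, so that $A^*w(\cdot,x)=\kappa_1\mathcal K_x^*w$. Let $\mathbf 1$ be the constant function. Put $\Psi(\rho)=|\ln\rho|/(2\pi)$ if $n=2$, and $\Psi(\rho)=1/(4\pi\rho)$ if $n=3$. By (2.1),

$$A^*\mathbf 1\ge0,\qquad A^*\mathbf 1(t,x)=\kappa_1\Psi(|x|)+\mathcal O(1)\quad(t\le3T/4,\ x\to0). \tag{3.3}$$

Define

$$Q_\rho=(0,3T/4)\times\{\rho/2<|x|<\rho\},\qquad g_\rho=\frac{3u_b}{2\kappa_1\Psi(\rho)}\mathbf 1,\qquad d_\rho=g_\rho+Au[g_\rho].$$

Then $g_\rho\to0$ and $d_\rho\to0$ as $\rho\to0$. For small $\rho$ we have $u_b\le A^*g_\rho\le4u_b$ on $Q_\rho$. The target $d_\rho$ depends only on $\rho$, which will let us treat adaptive methods.

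**Proposition 3.1.** *Let $\rho$ run through a null sequence. Suppose that $w_\rho\in L^2(I)$ satisfies the following, with constants independent of $\rho$:*

(i) $\min\{1,\|A^*w_\rho(\cdot,x)\|\}\le Cm_\rho(x)$ *for $x\in\Omega\setminus\{0\}$;*

(ii) $|A^*w_\rho|\ge4b$ *on a subset of $Q_\rho$ of measure at least $c\rho^n$.*

*Then there is $c'>0$ such that, for all small $\rho$ in the sequence,*

$$\max_\pm\|\bar u(d_\rho\pm w_\rho)-\bar u(d_\rho)\|_U\ge c'\rho^{n/2},\qquad\max_\pm\|\bar y(d_\rho\pm w_\rho)-\bar y(d_\rho)\|_U\ge c'\sigma(\rho).$$

*Proof.* Use (3.2) with $g_0=g_\rho$ and $w=w_\rho$, and write $\sigma=\sigma(\rho)$. Since $|z_\pm|\le\min\{b,|A^*w|\}$, condition (i) and Lemma 2.2(a) give

$$\|\eta_\pm\|_H+\|v_\pm\|_U\le C\sigma,\qquad\|Sz_\pm\|_U=o(\sigma). \tag{3.4}$$

By (ii) and Lemma 3.2, $\|z_++z_-\|_U\ge c\rho^{n/2}$. As $\sigma=o(\rho^{n/2})$, the first assertion follows.

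The same two facts and (3.3) give

$$-\big(A(z_++z_-),\mathbf 1\big)_H=-(z_++z_-,A^*\mathbf 1)_U\ge c\rho^n\Psi(\rho)\ge c\sigma. \tag{3.5}$$

Suppose that the second assertion fails. Along a subsequence, $S(z_\pm+v_\pm)/\sigma\to0$ for both signs. By (3.4), $Sv_\pm/\sigma\to0$. Since $S$ is injective and $v_\pm/\sigma$ is bounded, $v_\pm/\sigma\rightharpoonup0$. Passing to a further subsequence, we have $\eta_\pm/\sigma\rightharpoonup\eta_\pm^*$ in $H$.

We can write $v_\pm=\vartheta_\pm A^*\eta_\pm$ with $0\le\vartheta_\pm\le1$. Here $\vartheta_\pm=1$ wherever both $A^*(g_\rho\pm w)$ and $A^*(g_\rho\pm w+\eta_\pm)$ lie in $[u_a,u_b]$. These two functions tend to zero in measure, by (i), (3.4) and $g_\rho\to0$. Since $u_a<0<u_b$, it follows that $\vartheta_\pm\phi\to\phi$ in $U$ for every $\phi\in U$. Therefore $v_\pm/\sigma\rightharpoonup A^*\eta_\pm^*$.

Thus $A^*\eta^*_\pm=0$, and $\eta_\pm^*=0$ by injectivity. Now (3.2) gives $Az_\pm/\sigma\rightharpoonup0$, which contradicts (3.5). $\square$

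## 4. Finite element discretization in time

Let $0=t_0<\dots<t_N=T$ be any grid, with intervals $I_m=(t_{m-1},t_m)$ and maximal step $k$. Let $V_k\subset L^2(I)$ consist of the piecewise polynomials of degree at most $r$. Let $P$ be the orthogonal projection onto $V_k$, and put $\tau=k/(r+1)$. We complexify the spaces when needed.

Let $D=d/dt$ with domain $\{f\in H^1(I):f(0)=0\}$. The DG derivative $D_k:V_k\to V_k$ is defined by

$$(D_kv,\phi)=\sum_{m=1}^N\int_{I_m}v'\phi\,dt+\sum_{m=0}^{N-1}\big(v(t_m^+)-v(t_m^-)\big)\phi(t_m^+),\qquad v(0^-)=0.$$

The Radau projection $\pi f\in V_k$ is defined by $\pi f(t_m^-)=f(t_m)$ and by the orthogonality of $f-\pi f$, on each $I_m$, to the polynomials of degree less than $r$. Integration by parts gives three standard facts (cf. [12, Chapter 12]):

- $-D$ and $-D_k$ generate contraction semigroups.
- $D_k\pi f=PDf$ for $f$ in the domain of $D$.
- The reflection $t\mapsto T-t$ turns $D^*$ into $D$, and $D_k^*$ into the DG derivative of the reflected grid.

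The DG($r$) state is $S_ku=(D_k-\Delta)^{-1}Pu$. It satisfies (2.2) with $\mathcal K_x^i=\int_0^\infty\Gamma^i(s,x)e^{-sD}ds$ replaced by

$$\mathcal K_{k,x}^i=\int_0^\infty\Gamma^i(s,x)\,e^{-sD_k}P\,ds.$$

The next lemma is a form of the estimate of Schötzau and Schwab [11].

**Lemma 4.1.** *There is an absolute constant $C$ such that $\|f-\pi f\|\le(C\tau)^j\|f^{(j)}\|$ for $1\le j\le r+1$ and $f\in H^j(I)$.*

*Proof.* By scaling it suffices to work in $L^2(-1,1)$. Expand $f'=\sum c_lL_l$ in Legendre polynomials. Then

$$f-\pi f=\sum_{l\ge r}\frac{c_l}{2l+1}\big(L_{l+1}-L_{\max\{l-1,r\}}\big),$$

so $\|f-\pi f\|^2\le C(r+1)^{-2}\sum_{l\ge r}|c_l|^2\|L_l\|^2$. For $s=j-1\le r$ we have

$$\sum_{l\ge s}\frac{(l+s)!}{(l-s)!}|c_l|^2\|L_l\|^2=\int_{-1}^1(1-t^2)^s|f^{(j)}|^2dt.$$

Finally, $(l+s)!/(l-s)!\ge((r+1)/e)^{2s}$ for $l\ge r$. $\square$

Put $\mathcal E(\lambda)=(\lambda+D_k)^{-1}P-(\lambda+D)^{-1}$. The next lemma bounds $\mathcal E$ to first order in $\tau$, and its derivatives in $\lambda$ to higher order.

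**Lemma 4.2.** *For $\lambda\neq0$ with $|\arg\lambda|\le\pi/4$, and for $1\le j\le r+1$,*

$$\|\mathcal E(\lambda)\|\le C\tau,\qquad\|\mathcal E^{(2j-1)}(\lambda)\|\le(2j-1)!\,(C\tau)^j|\lambda|^{-j}.$$

*Proof.* Let $Z=\lambda(\lambda+D)^{-1}$, $Z_k=\lambda(\lambda+D_k)^{-1}P$ and $E=Z_k-Z$. Then $\|Z\|,\|Z_k\|\le\sqrt2$ and $\|DZ\|\le3|\lambda|$. Apply $P$ to $(\lambda+D)Z=\lambda$ and use $PD=D_k\pi$. This gives $\pi Z=Z_k+Z_k(\pi-1)Z$, that is,

$$E=(1-Z_k)(\pi-1)Z.$$

By Lemma 4.1 there is an absolute constant $C_1$ such that, with $\nu=C_1\tau|\lambda|$,

$$\|EZ^{a-1}\|\le\nu^a,\qquad\|Z^{a-1}E\|\le\nu^a\qquad(1\le a\le r+1). \tag{4.1}$$

The second bound follows from the first by taking adjoints and reflecting time. The case $a=1$ proves the first assertion.

Since $\mathcal E^{(2j-1)}(\lambda)=-(2j-1)!\,\lambda^{-2j}(Z_k^{2j}-Z^{2j})$, it remains to show that

$$\|Z_k^{2j}-Z^{2j}\|\le(8\nu)^j.$$

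This is trivial if $\nu\ge1$. If $\nu<1$, expand $(Z+E)^{2j}-Z^{2j}$ into fewer than $4^j$ products

$$Z^{a_0}(EZ^{a_1-1})\cdots(EZ^{a_q-1}),\qquad q\ge1,\quad a_0\ge0,\quad a_1,\dots,a_q\ge1,\quad\sum_{l=0}^qa_l=2j.$$

By (4.1), the $l$th bracket has norm at most $2^{a_l/2}\nu^{\min\{a_l,j\}}$. If $a_0\le j$, then $\sum_{l\ge1}\min\{a_l,j\}\ge j$, so the product has norm at most $(2\nu)^j$. If $a_0>j$, the product contains the factor $Z^{j-1}E$, of norm at most $\nu^j$. Each remaining letter has norm at most $\sqrt2$, so the same bound holds. $\square$

**Proposition 4.1.** *For $1\le j\le r+1$ and $x\ne x^i$,*

$$\varepsilon^i(x):=\|\mathcal K_x^i-\mathcal K_{k,x}^i\|\le C|x-x^i|^{2-n}\left(\frac{Cj^2\tau}{|x-x^i|^2}\right)^j.$$

*Proof.* It suffices to take $i=1$. Let $\gamma$ consist of the two rays $\arg\lambda=\pm\pi/4$, suitably oriented. Laplace inversion and Lemma 2.1 give $\Gamma^1(s,x)=\frac1{2\pi\mathrm i}\int_\gamma e^{-\lambda s}F_x(-\lambda)\,d\lambda$. Hence

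$$\mathcal K^1_{k,x}-\mathcal K^1_x=\frac1{2\pi\mathrm i}\int_\gamma F_x(-\lambda)\,\mathcal E(\lambda)\,d\lambda. \tag{4.2}$$

To justify the exchange of integrals, insert a factor $e^{-\delta s}$. This replaces $\mathcal E(\lambda)$ by $\mathcal E(\lambda+\delta)$, and we let $\delta\downarrow0$ using $\|\mathcal E\|\le C\tau$.

By (2.5) and Cauchy's theorem in the sector $|\arg\zeta|<3\pi/4$, we have $\int_\gamma F_x(-\lambda)\lambda^a\,d\lambda=0$ for every integer $a\ge0$. We may therefore subtract any operator-valued polynomial $\mathcal T$ from $\mathcal E$ in (4.2).

Let $\mu=j^2/|x|^2$. We claim that, for a suitable $\mathcal T$,

$$\|\mathcal E(\lambda)-\mathcal T(\lambda)\|\le(C\tau)^j\mu^{j-1}(1+|\lambda|/\mu)^{2j-1},\qquad\lambda\in\gamma. \tag{4.3}$$

For $j=1$ take $\mathcal T=0$. For $j\ge2$ take the Taylor polynomial of $\mathcal E$ at $\mu$ of degree $2j-2$. By Lemma 4.2, the remainder is at most

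$$(2j-1)(C\tau)^j\int_{[\mu,\lambda]}|\lambda-\xi|^{2j-2}|\xi|^{-j}\,|d\xi|.$$

On this segment, $|\xi|\ge\min\{\mu,|\lambda|\}/\sqrt2$. If $|\lambda|\le\mu$, then $|\lambda-\xi|\le3|\xi|\le3\mu$, and the integral is at most $C^j\mu^{j-1}$. If $|\lambda|\ge\mu$, it is at most $C^j|\lambda|^{2j-1}\mu^{-j}$. This proves (4.3).

Insert (2.5) and (4.3) into (4.2), and substitute $|\lambda|=v^2/|x|^2$. We obtain

$$\varepsilon^1(x)\le C|x|^{2-n}(C\tau\mu)^j\int_0^\infty v^{1/2}e^{-cv}(1+v/j)^{4j}\,dv.$$

Since $(1+v/j)^{4j}\le C^je^{cv/2}$, the proposition follows. $\square$

**Corollary 4.1.** *Put $\rho=((r+1)k)^{\frac{r+1}{2r+3}}$ if $n=3$. If $n=2$, assume $r\ge1$ and put $\rho=k^{1/2}$. Then*

$$\min\{1,\varepsilon^i(x)\}\le Cm_\rho(x-x^i),\qquad\varepsilon^i(x)\le C(Gm_\rho)(x-x^i). \tag{4.4}$$

*Consequently, if $w\perp V_k$ and $\|w\|\le C$, then*

$$\min\{1,\|\mathcal K_x^{i*}w\|\}\le Cm_\rho(x-x^i). \tag{4.5}$$

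*Proof.* Take $j=r+1$ if $n=3$, and $j=2$ if $n=2$. Proposition 4.1 gives $\varepsilon^i(x)\le(C_2\rho/|x-x^i|)^{2j+n-2}$, with $C_2\geq1$ independent of $j$. The exponent is at least $3$, which proves (4.4) for $|x-x^i|\ge C_2\rho$. For the other $x$, use $m_\rho(x-x^i)\ge C_2^{-3}$ and $\varepsilon^i(x)\le CG(x-x^i)$. Finally, $\mathcal K_{k,x}^{i*}w=0$ for $w\perp V_k$, which gives (4.5). $\square$

For large $M$, let $V^M$ be the space $V_k$ with $\lfloor M/(r+1)\rfloor$ equal steps, where

$$r=1\quad(n=2),\qquad r+1=\lceil\ln M\rceil\quad(n=3).$$

Then $\dim V^M\le M$, and the radius in Corollary 4.1 satisfies

$$\rho\asymp\rho_M. \tag{4.6}$$

Indeed, for $n=3$ we have $(r+1)k\asymp(\ln M)^2/M$ and $((r+1)k)^{-1/(4r+6)}\asymp1$.

## 5. Error estimates for the control problem

For $\beta=1$, let $A_ku=((S_ku)(\cdot,x^i))_i$. Let $\bar u_k$ minimize $\frac12\|A_ku-d\|_H^2+\frac12\|u\|_U^2$ over $U_{ad}$, and put $\bar y_k=S_k\bar u_k$. This pair depends on $d$ only through $Pd$.

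**Theorem 5.1.** *Let $\beta=1$ and $\|d\|_H\le R$.*

(a) *If $n=3$, then (1.4) holds for every grid and every $r\ge0$, with $C$ independent of both.*

(b) *If $n=2$, $r\ge1$ and $k\le\frac14$, the control and state errors are at most $Ck^{1/2}$ and $Ck|\ln k|$, respectively.*

*In particular, for $V_k=V^M$ the errors are at most $C\rho_M^{n/2}$ and $CM^{-1}(\ln M)^{n-1}$.*

*Proof.* With $\rho$ as in Corollary 4.1, the asserted bounds are $C\rho^{n/2}$ and $C\sigma(\rho)$. Expansion in Dirichlet eigenfunctions and Lemma 4.2 give $\|S-S_k\|_{U\to U}\le C\tau$. In particular both errors are bounded, so we may assume $\rho\le\frac12$. Then $\tau\le\rho^2$.

Let $g$ be the residual of $d$, and put $\tilde u=\Pi(A_k^*g)$. Replace $\mathcal K_x^{i*}$ by $\mathcal K_{k,x}^{i*}$ in (2.3), one index at a time. This writes $\tilde u-\bar u$ as a sum of $N_1$ functions $z_i$ with

$$|z_i|\le b,\qquad\|z_i(\cdot,x)\|\le C\min\{1,\varepsilon^i(x)\}.$$

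By (4.4) and Lemma 2.2(a),

$$\|\tilde u-\bar u\|_U\le C\rho^{n/2},\qquad\|S(\tilde u-\bar u)\|_U+\|A(\tilde u-\bar u)\|_H\le C\sigma(\rho).$$

Since $\tilde u$ is bounded, (4.4) and (2.6) give

$$\|(A-A_k)\tilde u\|_H\le C\sum_i\int_\Omega\varepsilon^i(x)\,dx\le C\sigma(\rho).$$

Apply (3.1) for $A_k$ to $g$ and the discrete residual. This gives

$$\|\bar u_k-\tilde u\|_U\le2\|d-g-A_k\tilde u\|_H=2\|A\bar u-A_k\tilde u\|_H\le C\sigma(\rho),$$

and the control estimate follows. The state estimate follows from

$$\bar y-\bar y_k=S(\bar u-\tilde u)+S(\tilde u-\bar u_k)+(S-S_k)\bar u_k.$$

The last assertion follows from (4.6). $\square$

**Remark 5.1.** Linear elements on a quasi-uniform spatial mesh add at most $Ch^{2-n/2}$ to both errors, uniformly in $r$ and the grid. Indeed, let $P_h$ and $R_h$ be the $L^2$ and Ritz projections. Then

$$P_hS_ku-S_{kh}u=(D_k-\Delta_h)^{-1}\Delta_h(R_h-P_h)S_ku.$$

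Since $\|\lambda(\lambda+D_k)^{-1}\|\le1$ for $\lambda>0$, we get $\|S_k-S_{kh}\|_{U\to U}\le Ch^2$. Interpolation and inverse estimates give $\|A_k-A_{kh}\|_{U\to H}\le Ch^{2-n/2}$, and (3.1) applies as above. This spatial bound is crude, but it shows that the orders of Theorem 5.1 are realized by fully discrete schemes.

For general $\beta$, let $Y^M$ be the span of the first $M$ Dirichlet eigenfunctions, and put $\theta_M=M^{-2/n}$. By Weyl's law,

$$\|e^{s\Delta}w\|_2\le e^{-cs/\theta_M}\|w\|_2\qquad(w\perp Y^M). \tag{5.1}$$

**Proposition 5.1.** *Let $\|d\|_H\le R$. Let $d_0$ be obtained by projecting each $d_S^i$ onto $V^M$ and each $d_T^i$ onto $Y^M$. Then*

$$\|\bar u(d)-\bar u(d_0)\|_U\le C\big(\kappa_1\rho_M^{n/2}+\kappa_2\theta_M^{1/2}\big),\qquad\|\bar y(d)-\bar y(d_0)\|_U\le C\big(\kappa_1\sigma(\rho_M)+\kappa_2\theta_M\big).$$

*Proof.* Use (3.2) with $g_0$ the residual of $d_0$ and $w=d-d_0$. Add the components of $w$ one at a time. This splits $z_+$ into finitely many functions, each bounded by $b$ and by the modulus of one term of (2.3). By (4.5), (4.6) and (5.1), each of them satisfies part (a) or part (b) of Lemma 2.2. Since $\|v_+\|_U\le2\|Az_+\|_H$, both estimates follow. $\square$

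## 6. Lower bounds

We first construct oscillations that escape any given set of measurements.

**Lemma 6.1.** *Let $\beta<2$. There is $c_1>0$ such that the following holds for $\rho=c_1\rho_M$ and all large $M$. Every subspace of $L^2(I)$ of codimension at most $M$ contains a function $w$ with $\|w\|_H\le R/2$ that satisfies (i) and (ii) of Proposition 3.1. The constants are independent of $M$ and of the subspace.*

*Proof.* **Step 1.** Let $\omega_l=2\pi l/T$. Let $X$ be the $4M$-dimensional span of $\cos\omega_lt$ and $\sin\omega_lt$, $1\le l\le2M$. Choose a space $W\subset X$ of dimension $2M$ that lies in the given subspace and is orthogonal to $V^M$. For $f\in X$, regarded as periodic, put

$$\mathcal C_xf(t)=\int_0^\infty\Gamma^1(s,x)f(t+s)\,ds.$$

By (2.1),

$$|\mathcal C_xf(t)-\mathcal K_x^*f(t)|\le C_3\|f\|\qquad(t\le3T/4). \tag{6.1}$$

The operator $\mathcal C_x$ multiplies $e^{\pm\mathrm i\omega_lt}$ by $F_x(\mp\mathrm i\omega_l)$. By (2.4), this multiplier is $\Phi_{\mp\mathrm i\omega_l}(x)+\mathcal O(1)$ near $x=0$. Let $|x|\le c_1\rho_M$. If $n=3$, then

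$$|\Phi_{\pm\mathrm i\omega_l}(x)|\ge\frac{M^{1/2-c_1\sqrt{2\pi/T}}}{4\pi c_1\ln M}. \tag{6.2}$$

If $n=2$, the argument of $K_0$ has modulus at most $c_1\sqrt{4\pi/T}$, and $|K_0(z)|\to\infty$ as $z\to0$. In both cases, for any given $\Lambda>0$ we can fix $c_1$ such that, for large $M$,

$$\|\mathcal C_xf\|\ge\Lambda\|f\|\qquad(f\in X,\ 0<|x|\le\rho). \tag{6.3}$$

**Step 2.** Let $(e_l)$ be an orthonormal basis of $W$. Put $f=(2M)^{-1/2}\sum\xi_le_l$, with independent standard Gaussian variables $\xi_l$. Then $\mathbb E\|f\|^2=1$. For $0<|x|\le\rho$, define

$$N_x(t)=\sup\{|v(t)|^2:v\in\mathcal C_xW,\ \|v\|\le1\}.$$

This is the sum of the squares of an orthonormal basis of $\mathcal C_xW\subset X$. Hence $\int_IN_x=2M$ and $N_x\le4M/T$. It follows that $N_x\ge M/T$ on a set of measure at least $T/3$. The part of this set in $(0,3T/4)$ has measure at least $T/12$.

For $t$ in that part, (6.3) shows that the centered Gaussian variable $\mathcal C_xf(t)$ has variance

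$$\frac1{2M}\sup\{|\mathcal C_xv(t)|^2:v\in W,\ \|v\|\le1\}\ge\frac{\Lambda^2N_x(t)}{2M}\ge\frac{\Lambda^2}{2T}.$$

So $|\mathcal C_xf(t)|\ge\Lambda/\sqrt{8T}$ with probability at least $\frac12$. Also $\|f\|\le2$ with probability at least $\frac34$. Both events therefore occur with probability at least $\frac14$.

Integrate over $Q_\rho$ and use Fubini's theorem. Some realization satisfies $\|f\|\le2$ and has $|\mathcal C_xf(t)|\ge\Lambda/\sqrt{8T}$ on a subset of $Q_\rho$ of measure at least $c\rho^n$.

**Step 3.** Put $w=af$ with $a=R/(4\sqrt{\kappa_1})$. In Step 1, choose $\Lambda$ so that $\kappa_1a(\Lambda/\sqrt{8T}-2C_3)\ge4b$. Then (6.1) gives (ii). Since $w\perp V^M$, (4.5) and (4.6) give (i). $\square$

For time observations we use an extreme point argument, familiar from the theory of widths [10].

**Lemma 6.2.** *Let $\beta>1$. There are $d_0\in H$ with $\|d_0\|_H\le R/2$ and $c>0$ with the following property. For large $M$, every subspace of $H$ of codimension at most $M$ contains a $w$ with $\|w\|_H\le R/2$ and*

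$$\max_\pm\|\bar u(d_0\pm w)-\bar u(d_0)\|_U\ge c\theta_M^{1/2},\qquad\max_\pm\|\bar y(d_0\pm w)-\bar y(d_0)\|_U\ge c\theta_M.$$

*Proof.* Here we identify $L^2(\Omega)$ with the factor of $H$ that belongs to $t^1$. Fix a closed cube $B\subset\Omega$ and $\varphi\in C_c^\infty(\Omega)$, with $0\le\varphi\le1$ and $\varphi=1$ on $B$. Let $g_0=2u_b\varphi/\kappa_2$ and $d_0=g_0+Au[g_0]$. Then $A^*g_0\ge0$. Moreover $u_b\le A^*g_0\le2u_b$ on $B$ when $t^1-t>0$ is small.

Divide $B$ into $\lceil(3M)^{1/n}\rceil^n$ equal cubes $B_l$, of side $\delta\asymp M^{-1/n}$. Consider the functions $f=\sum c_l1_{B_l}$ with $|c_l|\le1$ that lie in the given subspace and are orthogonal to $Y^M$. They form a nonempty polytope cut out by at most $2M$ linear equations. At an extreme point, at most $2M$ coefficients have $|c_l|<1$, so at least $M$ have $|c_l|=1$. Take such an $f$, and put $w=8bf/\kappa_2$. If $\operatorname{supp}\varphi$ was chosen small enough, then $\|d_0\|_H,\|w\|_H\le R/2$.

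Suppose that $|c_l|=1$ and that $x$ lies in the cube concentric with $B_l$ of half the side. Comparison with the Dirichlet semigroup of $B_l$ and scaling give $e^{s\Delta}1_{B_l}(x)\ge\frac34$ for $s\le c\delta^2$. Hence

$$|e^{s\Delta}f(x)|\ge2e^{s\Delta}1_{B_l}(x)-1\ge\tfrac12 .$$

By Lemma 3.2, $z_++z_-\le0$ everywhere. Moreover $z_++z_-=-b$ on a subset of $(t^1-c\delta^2,t^1)\times B$ of measure at least $c_4\theta_M$. By (5.1), Lemma 2.2(b) and (3.2), $\|v_\pm\|_U\le C_4\theta_M$. This proves the control estimate.

For the state, take $\phi(t,x)=\chi_1(t)\varphi(x)$, where $\chi_1\in C_c^\infty(I)$, $0\le\chi_1\le1$ and $\chi_1=1$ near $t^1$. Choose $\chi_1$, independently of $M$, so that $2C_4\|\phi\|_U\le bc_4/2$. For large $M$,

$$-\sum_\pm(z_\pm+v_\pm,\phi)_U\ge bc_4\theta_M/2.$$

Since $(u,\phi)_U=(Su,-\partial_t\phi-\Delta\phi)_U$ for every $u\in U$, the state estimate follows. $\square$

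We can now prove the main result.

**Theorem 6.1.** *Under the assumptions of Section 1, fix $\beta\in[1,2]$ and $R>0$. As $M\to\infty$,*

$$\begin{aligned}e_M^u&\asymp(2-\beta)\,M^{-n/4}(\ln M)^{n(n-2)/2}+(\beta-1)\,M^{-1/n},\\ e_M^y&\asymp(2-\beta)\,M^{-1}(\ln M)^{n-1}+(\beta-1)\,M^{-2/n}.\end{aligned}$$

*The implied constants may depend on $\beta$. Both orders are attained by a single nonadaptive method. For $\beta=1$, they are attained by the DG semidiscretization on $V^{\lfloor M/N_1\rfloor}$.*

*Proof.* The upper bounds follow from Proposition 5.1, with $\lfloor M/(N_1+N_2+1)\rfloor$ in place of $M$. The upper bounds for the DG method are in Theorem 5.1.

For the lower bounds, take for each $M$ a method whose worst-case error exceeds the infimum by at most $M^{-3}$. Run it on a target $d_0$, and let $w$ lie in the common kernel of the $M$ functionals it selects. By induction, the method selects the same functionals and receives the same values for $d_0$ and $d_0\pm w$. It therefore returns the same output. If these three targets lie in the ball, its error is at least

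$$\tfrac12\max_\pm\|\bar u(d_0\pm w)-\bar u(d_0)\|_U,$$

and likewise for the state.

If $\beta<2$, take $d_0=d_\rho$ with $\rho=c_1\rho_M$, so that $\|d_0\|_H\le R/2$ for large $M$. Choose $w$ by Lemma 6.1. Proposition 3.1 gives the lower bounds $c\rho_M^{n/2}$ and $c\sigma(\rho_M)$. If $\beta>1$, Lemma 6.2 gives $c\theta_M^{1/2}$ and $c\theta_M$. For $1<\beta<2$ both constructions apply. $\square$

It remains to show that a fixed degree on uniform grids cannot reach the barrier in three dimensions. The reason is that a function with vanishing local moments can still contain a slowly oscillating component.

**Theorem 6.2.** *Let $n=3$ and $\beta=1$. Fix $r\ge0$, and consider uniform grids with small step $k$. Every method whose output depends only on $Pd$ has worst-case errors over $\|d\|_H\le R$ of at least*

$$c_rk^{\frac{3r+3}{4r+6}}\ \text{ for the control},\qquad c_rk^{\frac{2r+2}{2r+3}}\ \text{ for the state}.$$

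*This includes DG($r$) with exactly integrated targets and any spatial discretization. In particular, the exponents in (1.4) are sharp.*

*Proof.* Put $j=r+1$ and $\ell=k^{j/(2j+1)}$, so that $k^j=\ell^{2j+1}$ and $k/\ell^2\to0$. Let $\psi$ be a smooth $1$-periodic function of mean one that vanishes near the integers. Define

$$f(t)=1_I(t)\cos(t/\ell^2)\,\psi(t/k),\qquad w=ak^jf^{(j)}.$$

Then $|w|\le Ca$, and we fix $a>0$ so that $\|w\|_H\le R/2$. Integrating by parts $j$ times on each interval shows that $Pw=0$. By (4.5), condition (i) of Proposition 3.1 holds with $\rho=c_1\ell$, for any fixed $c_1\in(0,1)$.

To verify (ii), let $t\le3T/4$ and $x=\ell\xi$ with $c_1/2\le|\xi|\le c_1$. By (2.1), integration by parts and parabolic scaling,

$$a^{-1}\mathcal K_x^*w(t)=(-1)^j\int_0^\infty\partial_s^j\Gamma(s,\xi)\,f(t+\ell^2s)\,ds+\mathcal O(1).$$

The remainder is bounded independently of $c_1$. For $s<T/(4\ell^2)$ we have

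$$f(t+\ell^2s)=\cos(t/\ell^2+s)\,\psi(t/k+s\ell^2/k).$$

Since $\ell^2/k\to\infty$, the last factor tends to $1$ weakly-$*$ in $L^\infty(0,\infty)$, uniformly in $t$. The functions $\partial_s^j\Gamma(s,\xi)\cos(\vartheta+s)$, with $\xi$ in the shell and $\vartheta\in\mathbb R$, form a compact subset of $L^1(0,\infty)$. Hence, uniformly in $t$ and $\xi$, the main term equals

$$\operatorname{Re}\big(\mathrm i^je^{\mathrm it/\ell^2}\Phi_{-\mathrm i}(\xi)\big)+o(1).$$

The real part is a sinusoid of period $2\pi\ell^2$ and amplitude at least $1/(4\pi ec_1)$. Its modulus is at least half the amplitude on two thirds of each period. Thus (ii) holds if we first take $c_1$ small and then $k$ small.

The targets $d_\rho$ and $d_\rho\pm w$ have the same projection, and they lie in the ball for small $k$. Proposition 3.1 gives the lower bounds $c\ell^{3/2}$ and $c\ell^2$. $\square$

**Remark 6.1** (Smoother targets). For $n=3$ and $\beta=1$, the orders in Theorem 6.1 are unchanged if the targets range over a ball of $H^s(I)^{N_1}$ with $0<s<\frac12$. In Lemma 6.1, multiply $w$ by $cM^{-s}$ and take $\Lambda=CM^s$. Estimate (6.2) permits this when $c_1$ is small. Also $u[g_\rho]\to0$ in every $L^q(I\times\Omega)$ with $q<\infty$. Interior parabolic regularity then gives $d_\rho\to0$ in $C^{1/2}(\bar I)^{N_1}$, and hence in $H^s(I)^{N_1}$.

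**Remark 6.2** (Meshes fitted to the target). For $\beta<2$, the control barrier $\rho_M^{n/2}$ also holds for meshes chosen with full knowledge of $d$. Take $g=a\cos(\omega_{2M}t)$ with a small fixed $a>0$, and $d=g+Au[g]$. Let $|x|\le c_1\rho_M$ with $c_1$ small. By (6.1) and (6.3), $\bar u(\cdot,x)$ equals each bound on at least a third of every period in $(0,3T/4)$. There are $\lfloor3M/2\rfloor$ such periods. Any function with at most $M$ sign changes on each line $I\times\{x\}$ therefore has error at least $c\rho_M^{n/2}$. This covers $\Pi(p)$ for every piecewise polynomial $p$ with at most $M$ coefficients on each such line.

**Remark 6.3** (The role of the bounds). Let $n=3$ and $\beta=1$, and drop the control bounds. Then $\bar u=A^*(1+AA^*)^{-1}d$ is linear in $d$. The minimal errors are comparable to the singular values of $A$ and $AS^*$, respectively [13]. The space $H^1(I,L^2(\Omega))\cap L^2(I,H^2(\Omega))$ contains both $Su$ and $\partial_tSS^*u$, and its trace on $I\times\{x^i\}$ is $H^{1/4}(I)$. The control error then has order $M^{-1/4}$, and the state error is $\mathcal O(M^{-5/4})$. By Theorem 6.1, the bounds make the control easier to approximate and the state harder.
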